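# Hoffman's Bound on Ramanujan Graphs: The Price of Integrality

Claude

*Autonomous unpublished manuscript*

## Abstract

By how much can Hoffman's bound be improved on $d$-regular Ramanujan graphs, as a function of $d$? Under a conjecture of Kunisky and Yu, this question governs what can be certified efficiently about random $d$-regular graphs. We show that the answer depends on the arithmetic of $\lambda=2\sqrt{d-1}$, and obtain three sets of results.

a) **MAX-CUT and MAX-Independent Set.** We determine the largest cut fraction of a Ramanujan graph up to $O(d^{-5/2})$, and the largest independence ratio up to $O(d^{-2})$. When $d-1$ is a square we determine both exactly. For $d=5$ they are $8/9$ and $4/9$.

b) **Bisections and edge expansion.** For every sufficiently large $d$, we determine exactly the largest bisection, the smallest bisection and the smallest Cheeger constant of a Ramanujan graph. All three are explicit rational numbers.

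c) **Degrees 3 and 4.** We improve all four certification bounds of Nagda, Raghavan and Thakurta, bringing each within $0.001$ of the known conditional lower bound.

No proof uses a computer.

## 1 Introduction

How much of Hoffman's bound is lost because every vertex has an integer number of neighbors? Nagda, Raghavan and Thakurta [NRT25] showed that something is lost when $d\in\{3,4\}$. They solved linear programs over labeled trees to beat the bound, and used AlphaEvolve to find Ramanujan graphs that come close to the resulting values. They expected similar gains in other small degrees, unless $d-1$ is an odd square. Both halves of their method need a new computation for each $d$. We ask what law the gain follows as $d$ varies.

- a) *Cuts and independent sets.* In Section 2 we find this law. For MAX-CUT the gain is $\theta(1-\theta)/(4d^{3/2})+O(d^{-2})$, where $\theta$ is the fractional part of $2\sqrt{d-1}$. For independent sets it has order $\theta(1-\theta)/d$. We also identify the degrees in which there is no gain.
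- b) *Bisections and expansion.* In Section 3 we solve the balanced problem exactly for all large $d$. This gives the sharp form of the Alon–Milman inequality [AM85] for Ramanujan graphs.
- c) *Small degrees.* In Section 4 we shrink each of the four gaps left in [NRT25] to less than $0.001$.

The upper bounds are short. Most of the work goes into constructing graphs that meet them and are exactly Ramanujan. Proofs are given in the appendices.

## 2 Certifying MAX-CUT and MAX-IND-SET in Every Degree

Following [KY24], a *$d$-regular graph* is a symmetric nonnegative integer matrix $A$ with row sums $d\ge3$. Thus parallel edges are allowed, and a loop contributes one to the degree. If the eigenvalues are $d=\lambda_1\ge\lambda_2\ge\cdots$, put $\lambda^*=\max_{i>1}|\lambda_i|$. The graph is *Ramanujan* if $\lambda^*\le\lambda:=2\sqrt{d-1}$.

**Definition 2.1** ([NRT25]). Let $\mathrm{MC}(G)$ be the largest fraction of edges in a cut of $G$, and $\mathrm{IS}(G)$ the largest fraction of vertices in an independent set. For $P\in\{\mathrm{MC},\mathrm{IS}\}$:

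- $\gamma_d^P$ is the supremum of $P(G)$ over $d$-regular Ramanujan graphs;
- $\sigma_d^P$ is the infimum of those $\sigma$ for which a polynomial-time algorithm certifies $P(G)\le\sigma$, with high probability, on a uniformly random $d$-regular graph.

Hoffman's bounds [Hae21, BBK+21] show that these quantities are at most
$$H_d^{\rm MC}=\frac12+\frac{\lambda}{2d},\qquad H_d^{\rm IS}=\frac{\lambda}{d+\lambda}.$$

Kunisky and Yu [KY24, Conjecture 1.6] conjecture that a slightly noisy random lift of a Ramanujan graph cannot be efficiently distinguished from a random regular graph; see [Yu26] for recent evidence. The conjecture implies $\sigma_d^P\ge\gamma_d^P$. Our theorems are unconditional. Under the conjecture, each formula for $\gamma_d^P$ below also holds for $\sigma_d^P$.

Write $\varphi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part of $t$, and put
$$r=\lfloor\lambda\rfloor,\qquad \delta=\operatorname{dist}(\lambda,\,d+2\mathbb Z),\qquad \kappa=2r+1-\sqrt{r^2+(r+1)^2-\lambda^2}.$$
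The number $\kappa$ is the solution in $[r,r+1)$ of $\kappa^2+2\varphi(\kappa)=\lambda^2$. In particular $\kappa=\lambda-\varphi(\lambda)/\lambda+O(1/d)$.

**Theorem 2.1 (MAX-CUT).**

1. As $d\to\infty$,
$$\gamma_d^{\rm MC}=\frac12+\frac{\kappa}{2d}-\frac{\delta^2}{2d^2}+O(d^{-5/2}),\qquad \sigma_d^{\rm MC}\le\gamma_d^{\rm MC}+O(d^{-5/2}).$$
2. If $d-1$ is an even square, then $\sigma_d^{\rm MC}\le\gamma_d^{\rm MC}=H_d^{\rm MC}-\dfrac1{2d(d+\lambda)}$.
3. For every $d\ge3$, both $\gamma_d^{\rm MC}$ and $\sigma_d^{\rm MC}$ are strictly less than $H_d^{\rm MC}$, unless $d-1$ is an odd square.

**Theorem 2.2 (MAX-IND-SET).** Let $\alpha_d$ be the smaller root of
$$Q(\alpha)=(d-2)^2\alpha^2-\big((2r+1)d+r(r+1)-\lambda^2\big)\alpha+r(r+1).$$
Then $\gamma_d^{\rm IS},\sigma_d^{\rm IS}\le\alpha_d$ for every $d\ge3$, and $\gamma_d^{\rm IS}\ge\alpha_d-O(d^{-2})$. If $d-1$ is a square, then $\gamma_d^{\rm IS}=\alpha_d=H_d^{\rm IS}$. Otherwise $H_d^{\rm IS}-\alpha_d$ is positive and of order $\varphi(\lambda)/d$.

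*Proof ideas.* Equality in Hoffman's bound requires all vertices on one side to have the same number of neighbors on the other side. If that number is not an integer, the actual counts must fluctuate, and their variance uses up part of the allowed norm of $A\mathbf 1_S$.

For this estimate to be tight, the centered indicator of $S$ must be a combination of eigenvectors with eigenvalues $-\lambda$ and $+\lambda$. We therefore make the counts constant on one side and two-valued on the other. The vertices with the larger count are then joined into a community, just dense enough to create an eigenvalue near $+\lambda$. The remaining spectrum is controlled by building on a polarity graph, whose eigenvalues are only about $\lambda/2$. ∎

**Comparison to prior results.** Bandeira et al. [BBK+21] showed that $\gamma_d^{\rm MC}=H_d^{\rm MC}$ when $d-1$ is an odd square. For typical $d$, their construction leaves a gap of order $1/d$. Kunisky and Yu proved $\gamma_d^{\rm IS}=(2+o(1))/\sqrt d$.

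The variance estimate is the integrality device behind block intersection polynomials [CS07], which Greaves and Soicher [GS18] used to improve the ratio bound for strongly regular graphs. The depth-two linear program of [NRT25] exploits the same effect numerically. Theorems 2.1 and 2.2 show that, within the stated errors, no other obstruction exists.

## 3 Exact Bisections and Expansion of Ramanujan Graphs

A *bisection* is a cut with two equal sides. The *Cheeger constant* is $h(G)=\min e(S,V\setminus S)/|S|$, taken over $0<|S|\le|V|/2$.

Let $s$ be an integer nearest to $\lambda$ subject to $s\not\equiv d\pmod 2$. Call $d$ *exceptional* if $4d-3$ is a square; such a $d$ is odd. Define
$$\beta=\frac{\lambda^2+s^2-1-\eta}{2s},\qquad
\eta=\begin{cases}0&d\text{ even},\\ 1/(4d-5)&d\text{ odd and not exceptional},\\ (s-1)/(s^3-s+1)&d\text{ exceptional}.\end{cases}$$
If there are two choices of $s$, both give $\beta=\lambda$. In all cases $\beta=\lambda-O(d^{-1/2})$.

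**Theorem 3.1.**

1. For every $d\ge3$, every bisection of a $d$-regular Ramanujan graph cuts a fraction of the edges in $\left[\frac12-\frac\beta{2d},\ \frac12+\frac\beta{2d}\right]$. Up to any fixed $\varepsilon>0$, both bounds can be efficiently certified on random $d$-regular graphs.
2. For every sufficiently large $d$, each endpoint is attained by a Ramanujan graph.
3. For every sufficiently large $d$, the minimum of $h(G)$ over $d$-regular Ramanujan graphs is exactly $(d-\beta)/2$.

*Proof ideas.* A vector $x\in\{\pm1\}^V$ is congruent to the all-ones vector modulo $2$. So if $R$ is an integer polynomial with $R(d)$ odd, every entry of $R(A)x$ is odd and has square at least $1$. At most three such polynomials give the bound. Their equality conditions dictate a partition into at most eight classes, which we realize by a Ramanujan graph. ∎

**Comparison with MAX-CUT.** Lifts inherit bisections. Under the Kunisky–Yu conjecture, Theorem 3.1 therefore gives the exact certification thresholds for maximum and minimum bisection for all large $d$.

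In a random regular graph, the maximum cut and the maximum bisection have the same limiting density [AL26]. Over Ramanujan graphs they differ by $\delta^2/(8d^{3/2})+O(d^{-2})$, by Theorems 2.1 and 3.1. Conditionally, then, the two problems have the same typical optimum but different certification thresholds for most $d$.

## 4 Improved Certificates in Degrees 3 and 4

In very small degrees a different obstruction dominates. Uncut edges are sparse, and one can damp the cut vector near them.

**Theorem 4.1.** We have
$$\sigma_3^{\rm MC}\le\frac{536+4\sqrt2}{573},\qquad \sigma_4^{\rm MC}\le\frac{210+3\sqrt3}{236},\qquad \sigma_3^{\rm IS}\le0.4727,\qquad\sigma_4^{\rm IS}\le0.4547.$$
The same bounds hold with $\gamma$ in place of $\sigma$.

| | LB [KY24, NRT25] | UB (Theorem 4.1) | UB [NRT25] |
|---|---|---|---|
| MAX-CUT, $d=3$ | $17/18=0.9444\ldots$ | **0.9453** | 0.953 |
| MAX-CUT, $d=4$ | $113/124=0.9112\ldots$ | **0.9119** | 0.916 |
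| MAX-IND-SET, $d=3$ | $17/36=0.4722\ldots$ | **0.4727** | 0.476 |
| MAX-IND-SET, $d=4$ | $74/163=0.4539\ldots$ | **0.4547** | 0.457 |

*Table 1: The lower bounds (LB) hold for $\gamma$, and conditionally for $\sigma$. The upper bounds (UB) hold for both.*

The test vectors for the two cut bounds are signed versions of those of Bezrukov, Elsässer, Monien, Preis and Tillich [BEM+04], who bounded the bisection width of 3- and 4-regular Ramanujan graphs. The method is theirs. Our observation is that it transfers to MAX-CUT and outperforms the linear programs of [NRT25].

## 5 Discussion

**The extremal graphs.** Our constructions are multigraphs, as the definition of $\gamma_d$ permits, with at most $d^2$ vertices. Random lifts turn them into arbitrarily large graphs with the same cuts and $\lambda^*\le\lambda+o(1)$ [BC19].

**Concluding remarks.** We have not computed the degree from which Theorem 3.1(2) holds. Theorem 4.1 shows that it fails for $d=3,4$. The exact values of $\gamma_d^{\rm MC}$ and $\gamma_d^{\rm IS}$ remain open when $d-1$ is not a square.

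## A Proofs of the Upper Bounds

Expectations, inner products and norms $\|\cdot\|$ of functions refer to the uniform probability measure on the vertices. A cut $x\in\{\pm1\}^V$ contains a fraction $\frac12+\frac F{2d}$ of the edges, where $F=-\langle x,Ax\rangle$.

For fixed $\varepsilon>0$, a random $d$-regular graph satisfies $\lambda^*\le\lambda+\varepsilon$ with high probability [Fri08], and this can be checked in polynomial time. To bound both $\gamma$ and $\sigma$, it therefore suffices to bound the limiting value along any sequence of $d$-regular graphs with $\lambda^*\le\lambda+o(1)$.

### A.1 Upper bounds in Theorems 2.1 and 2.2

Let $(S,T)$ be a cut with nonempty sides. Let $p$ be the average number of neighbors in $T$ of a vertex of $S$, and let $q$ be the average number of neighbors in $S$ of a vertex of $T$. Put $k=p+q-d$ and $\alpha=|S|/|V|=q/(p+q)$. The cut fraction is $2pq/(d(p+q))$, so
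$$F=k-\frac{(p-q)^2}{d+k}.\tag{1}$$

The projection of $A(\mathbf 1_S-\alpha)$ onto the functions constant on $S$ and on $T$ is $-k(\mathbf 1_S-\alpha)$. An integer random variable with mean $t$ has variance at least $\varphi(t)$. Hence the orthogonal remainder has squared norm at least $\alpha\varphi(p)+(1-\alpha)\varphi(q)$. Dividing by $\|\mathbf 1_S-\alpha\|^2=\alpha(1-\alpha)$, we get for a Ramanujan graph
$$k^2+\frac{\varphi(p)}{1-\alpha}+\frac{\varphi(q)}{\alpha}\le\lambda^2.\tag{2}$$

In a general graph, (2) holds with $\lambda^*$ in place of $\lambda$. Along a sequence as above with positive limiting value, a subsequence of the pairs $(p,q)$ converges to a positive pair satisfying (2). So it suffices to optimize over real $p,q>0$ subject to (2). Note that (2) gives $|k|\le\lambda$.

**Theorem 2.1(3).** If $F=\lambda$, then (1) and (2) force $k=\lambda$ and $p=q\in\mathbb Z$. Thus $d+\lambda$ is an even integer, which means that $d-1$ is an odd square.

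**Theorem 2.1(2).** Write $d+\lambda=2a+1$ with $a\in\mathbb Z$, and put $c=pq/(p+q)$. For all real $t$ we have $\varphi(t)\ge(t-a)(a+1-t)$. Substituting this in (2) and rearranging gives
$$\frac{a(a+1)}c\ \ge\ 2\lambda+\frac{d^2-\lambda^2}{p+q}\ \ge\ d+\lambda,$$
where we used $p+q\le d+\lambda$. So the cut fraction $2c/d$ is at most $\frac{(d+\lambda)^2-1}{2d(d+\lambda)}$, as claimed.

**Theorem 2.1(1).** We must show that $F\le\kappa-\delta^2/d+O(d^{-3/2})$, so we may assume $F\ge\kappa-1/d$. Put $\Delta=p-q$. By (1), $k=\lambda-O(d^{-1/2})$ and $\Delta=O(d^{1/4})$. Consequently $1/\alpha$ and $1/(1-\alpha)$ both equal $2+O(|\Delta|/d)$.

Let $\psi(t)=t^2+2\varphi(t)$ and $\omega=\varphi(p)+\varphi(q)-\varphi(k)$. Then $\omega\ge0$, since $\omega$ equals either $2\{p\}\{q\}$ or $2(1-\{p\})(1-\{q\})$. Inequality (2) now reads
$$\psi(k)+2\omega\le\psi(\kappa)+O(|\Delta|/d).$$
Between $k$ and $\kappa$ the slope of $\psi$ lies in $[\lambda,3\lambda]$, so
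$$k\le\kappa-\frac{2\omega}{3\lambda}+O(|\Delta|d^{-3/2}).$$
Together with (1) and $F\ge\kappa-1/d$, this yields $\Delta=O(1)$. It follows that
$$F\le\kappa-\frac{2\omega+\Delta^2}{d}+O(d^{-3/2}).$$

Put $\delta'=\operatorname{dist}(p+q,2\mathbb Z)=\delta+O(d^{-1/2})$. The function $t^2+\varphi(t)$ is the piecewise linear interpolation of $t^2$ at the integers, and so is convex. Midpoint convexity at $p$ and $q$ gives
$$\Delta^2+2\varphi(p)+2\varphi(q)\ge4\varphi\Big(\frac{p+q}2\Big)=2\delta'-\delta'^2.$$
Since $\varphi(k)=\delta'(1-\delta')$, this says $2\omega+\Delta^2\ge\delta'^2$, which proves the bound.

**Theorem 2.2.** If $S$ is independent, then $p=d$, $q=k$ and $\alpha=k/(d+k)$. Inequality (2) becomes $\chi(k)\le\lambda^2$, where
$$\chi(t)=t^2+\varphi(t)\,\frac{d+t}{t}.$$
For $k\in[r,r+1]$, expanding gives $\alpha(1-\alpha)(\lambda^2-\chi(k))=Q(\alpha)$. The convex quadratic $Q$ is nonnegative when $k=r$ and negative when $k=r+1$. Hence $\alpha_d=k^*/(d+k^*)$ for some $k^*\in[r,r+1)$, with $\chi(k^*)=\lambda^2$ and $\chi>\lambda^2$ on $(k^*,r+1]$. As $k\le\lambda<r+1$, we conclude that $\alpha\le\alpha_d$.

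Moreover $k^*=\lambda$ exactly when $\varphi(\lambda)=0$. The slope of $\chi$ on $[r,r+1]$ is $\Theta(\sqrt d)$, and $\chi(\lambda)-\chi(k^*)=\Theta(\varphi(\lambda)\sqrt d)$. Therefore $H_d^{\rm IS}-\alpha_d=\Theta(\varphi(\lambda)/d)$. ∎

### A.2 The inequalities in Theorem 3.1

Put $Y=\lambda^2-t^2$, $L=\lambda^2-1$ and $\Phi_0=((t-s)^2-1)/(2s)$. By the definition of $\beta$,
$$\beta-t=\Phi_0+\frac{Y-\eta}{2s}.\tag{3}$$

**Lemma A.1.** There is a polynomial $\Phi=\sum_ic_i(R_i^2-1)$, with $c_i\ge0$, $R_i\in\mathbb Z[t]$ and $R_i(d)$ odd, such that $t+\Phi(t)\le\beta$ on $[-\lambda,\lambda]$. For large $d$, it satisfies $d+\Phi(d)\le d^{7/2}/2$.

*Proof.* On the interval we have $Y\ge0$. For even $d$, take $\Phi=\Phi_0$.

For odd nonexceptional $d$, take
$$\Phi=\Phi_0+\frac{(L-1)(Y^2-1)+(t^2Y^2-1)}{2sL^2}.$$
The numerator equals $Y^2(2L-Y)-L$, which is at most $L^2Y-L=L^2(Y-\eta)$. Now apply (3).

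For exceptional $d$ we have $\lambda^2=s^2+2s$. Let $R=Y+t-s-1$. Then
$$R^2=Y\big(s^2-1-(t-1)^2\big)+(t-s-1)^2\le(s^2-2)Y+2\lambda^2+1-2(s+1)t.$$
Consequently
$$(R^2-1)+(s^2-2)\big((t-s)^2-1\big)\le2s^4+2s^3-3s^2+2-2(s^3-s+1)t.$$
The right side equals $2(s^3-s+1)(\beta-t)$. Let $\Phi$ be the left side divided by $2(s^3-s+1)$.

The parity conditions are immediate. In the three cases, $\Phi(d)$ is $O(d^{3/2})$, $(1+o(1))d^{7/2}/64$ and $O(d^{5/2})$ respectively. ∎

For any $x\in\{\pm1\}^V$, the entries of $R_i(\pm A)x$ are congruent to $R_i(d)$ modulo $2$. Hence $\langle x,\Phi(\pm A)x\rangle\ge0$.

**Bisections.** If $\mathbb Ex=0$, the spectral theorem gives
$$\pm\langle x,Ax\rangle\le\langle x,(\pm A+\Phi(\pm A))x\rangle\le\beta.$$
If only $\lambda^*\le\lambda+o(1)$, the bound is $\beta+o(1)$ by continuity. This proves part (1).

**Expansion.** We show that $h(G)\ge(d-\beta)/2$ for large $d$. Let $x$ be the cut vector of a set $S$ of density $\alpha\le1/2$, and put $m=|\mathbb Ex|=1-2\alpha$. Then
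$$\frac{e(S,T)}{|S|}=\frac{d-\langle x,Ax\rangle}{2(1-m)},$$
so it is enough to show $\langle x,Ax\rangle\le\beta+(d-\beta)m$. The constant component of $x$ has squared norm $m^2$.

- If $m\le d^{-5/2}$, Lemma A.1 gives $\langle x,Ax\rangle\le\beta+m^2d^{7/2}/2\le\beta+md/2$.
- If $d^{-5/2}\le m\le1/d$, use $\Phi_0$ and (3) instead. They give $\langle x,Ax\rangle\le\beta+\eta/(2s)+O(m^2d^{3/2})$. This is at most $\beta+md/2$, because $\eta/(2s)\le d^{-3/2}/4$.
- If $m\ge1/d$, argue directly: $e(S,T)/|S|=(1-\alpha)(d+k)\ge(1+m)(d-\lambda)/2\ge(d-\beta)/2$.

Part (3) thus follows from part (2), which we prove in Appendix C.3. ∎

## B Graphs with Prescribed Neighbor Counts

Let $V$ be partitioned into classes $V_j$ of densities $\pi_j$. Call a function *flat* if it is constant on each class, and *balanced* if it sums to zero on each class. These two spaces are orthogonal complements.

A *table* is an integer array $D(u,j)$ such that $\sum_{u\in V_i}D(u,j)=\sum_{u\in V_j}D(u,i)$ for all $i,j$. It acts linearly on flat functions by $D\mathbf 1_{V_j}=D(\cdot,j)$. The defining condition says that $\langle f,Df'\rangle=\langle Df,f'\rangle$ for flat $f,f'$.

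Let $\bar Df$ be the flat part of $Df$. The *kernel* of $\bar D$ has as its $(i,j)$ entry the average of $D(u,j)/\pi_j$ over $u\in V_i$. The operator $\langle f',\cdot\rangle f$ has kernel $f\otimes f'$. To *spread* an integer total over a class means to divide it among the vertices so that the shares are integers differing by at most one.

**Lemma B.1 (Realization).** Fix $C$, and let $d$ be sufficiently large. Suppose that
$$d^2-3d^{15/8}\le|V|\le d^2-d^{15/8},\tag{4}$$
and that there are at most eight classes, each of density at least $d^{-1/2}/C$. Let $Z$ be either empty or a class of density at most $Cd^{-1/2}$. Let $D$ be a table with $D\mathbf 1=d$ such that:

- each $D(\cdot,j)$ varies by at most $C$ on each class;
- $D(u,j)=0$ if $u\in V_j=Z$, and $D(u,j)\ge\pi_j(d-Cd^{5/6})$ otherwise.

Then there is a $d$-regular graph on $V$ with $Af=Df$ for all flat $f$, and $|\langle z,Az\rangle|\le\frac34\lambda\|z\|^2$ for all balanced $z$.

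We use two published results.

1. For large $d$ there is a prime $\ell\in[d,d+d^{2/3}]$ [Ing37].
2. Let $(X_{ij})_{i,j\le m}$ be Hermitian $n\times n$ matrices, $n\ge2$, with zero sum and norms at most $K$. Put $v=\|\sum_{i,j} X_{ij}^2\|/m$. For a uniformly random permutation $\tau$, we have $\mathbb E\,\lambda_{\max}(\sum_iX_{i\tau(i)})=O(\sqrt{v\log n}+K\log n)$ [MJC+14, Corollary 10.3].

*Proof of Lemma B.1.* **Most of the edges.** Let $B$ be the affine polarity graph on $\mathbb F_\ell^2$, in which $(a,b)\sim(a',b')$ when $aa'=b+b'$. Each vertex has exactly one neighbor in each column $\{a'\}\times\mathbb F_\ell$. Two distinct vertices have one common neighbor if their columns differ, and none otherwise. Hence $B^2\preceq\ell I$ on $\mathbf 1^\perp$. So $E=B-J/\ell$ has norm at most $\sqrt\ell$, where $J$ is the all-ones matrix.

List $\mathbb F_\ell^2$ column by column, and identify the classes with consecutive intervals of the list. Obtain $A_0$ and $E_0$ from $B$ and $E$ by restricting to $V$ and setting the $Z\times Z$ block to zero. The rows of $E_0$ in $Z$ form a matrix of norm at most $\sqrt\ell$, and so do the remaining rows. Thus $\|E_0\|\le\sqrt{2\ell}$. Since $A_0-E_0$ is constant on each block, every balanced $z$ satisfies
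$$|\langle z,A_0z\rangle|\le\sqrt{2\ell}\,\|z\|^2=(2^{-1/2}+o(1))\lambda\|z\|^2.$$

Each class consists of full columns and at most two partial ones. So outside $Z\times Z$, a vertex has $|V_j|/\ell\pm2$ neighbors in $V_j$. By (4), the deficits $D(u,j)-(A_0\mathbf 1_{V_j})(u)$ there are at least
$$\pi_j(d^{7/8}-Cd^{5/6})-2\ge0.$$
On $Z\times Z$ they vanish. The deficits form a table, and they vary by $O(1)$ on each class. Their row sums are at most $d-(|V|-|Z|)/\ell+16=O(d^{7/8})$.

**The remaining edges.** Write $|\cdot|$ for the Euclidean norm. Let $a,b$ be nonnegative integer vectors of length at most $d^2$ with the same sum $m$. Suppose that the entries of each are $O(d^{7/8})$ and vary by $O(1)$. We claim that some nonnegative integer matrix $R$, with row sums $a$ and column sums $b$, satisfies $|z^\top Rz'|\le o(\sqrt d)\,|z||z'|$ for all zero-sum $z,z'$.

We may assume $m>0$. List each row index $u$ exactly $a_u$ times as $u_1,\dots,u_m$, and list the column indices similarly as $v_1,\dots,v_m$. Take $R=\sum_ie_{u_i}e_{v_{\tau(i)}}^\top$. Let $X_{ij}$ be the Hermitian dilation of $(e_{u_i}-a/m)(e_{v_j}-b/m)^\top$.

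These matrices have zero sum and norm at most $2$. Also $\frac1m\sum X_{ij}^2\preceq2\operatorname{diag}(a,b)$, so $v=O(d^{7/8})$. The sum $\sum_iX_{i\tau(i)}$ is the dilation of $R-ab^\top/m$. Hence some $\tau$ gives $\|R-ab^\top/m\|=o(\sqrt d)$.

Finally, for zero-sum $z$ we have $|z^\top a|\le|z|\,|a-(\min_u a_u)\mathbf 1|=O(\sqrt m)|z|$, and likewise for $b$. So $ab^\top/m$ contributes only $O(1)|z||z'|$, which proves the claim.

Fill each off-diagonal block, together with its transpose, by applying the claim to its deficits. For a diagonal block with deficit vector $a$, apply the claim with both margins $\lfloor a/2\rfloor$, and add $R+R^\top+\operatorname{diag}(a\bmod2)$. The resulting graph has table $D$. On balanced vectors its quadratic form is bounded by $(2^{-1/2}+o(1))\lambda\le\frac34\lambda$. ∎

## C Proofs of the Lower Bounds

### C.1 Integer $\lambda$

Let $p,q\ge\lambda$ be integers with $p+q=d+\lambda$. Take $|S|=q$ and $|T|=p$. Put $A=J-(C_S\oplus C_T)$, where $C_S,C_T$ are symmetric $0/1$ matrices with row sums $\lambda$. For example, on a cyclic group one can join $u$ and $v$ when $u+v\in\{1,\dots,\lambda\}$.

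This graph is $d$-regular. It acts as $-(C_S\oplus C_T)$ on $\mathbf 1^\perp$, so it is Ramanujan. With $q=\lambda$, the set $S$ is independent and has density $H_d^{\rm IS}$. With $|p-q|=\delta\in\{0,1\}$, equation (1) gives $F=\lambda-\delta^2/(d+\lambda)$. This completes Theorems 2.1 and 2.2 when $d-1$ is a square.

### C.2 Lower bounds in Theorems 2.1 and 2.2

**Lemma C.1.** Let $d$ be large, let $V=S\sqcup T$ satisfy (4), and let $p$ be an integer. Put $q=p|S|/|T|$, and define $k$ and $\alpha$ as in Appendix A.1. Suppose that $k=\lambda-O(1)$, that $\varphi(q)=\Omega(d^{-1/2})$, and that either $p=d$ or $|p-q|\le2$. If
$$k^2+\frac{\varphi(q)+2/d}{\alpha}\le\lambda^2,\tag{5}$$
then there is a Ramanujan graph on $V$ in which every vertex of $S$ has exactly $p$ neighbors in $T$.

Thus, for integer $p$, the necessary condition (2) is almost sufficient.

*Proof.* **The table.** Write $\varphi=\varphi(q)$ and $\theta=\{q\}$. Split $T=T_0\sqcup T_1$ with $|T_1|=\theta|T|=p|S|-\lfloor q\rfloor|T|$. Define a table on the classes $S,T_0,T_1$ by
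$$D\mathbf 1=d,\qquad D\mathbf 1_S=(d-p)\mathbf 1_S+\lfloor q\rfloor\mathbf 1_T+\mathbf 1_{T_1},\qquad D\mathbf 1_{T_1}=w.$$
Symmetry requires only that $\sum_Vw=d|T_1|$ and $\sum_Sw=(\lfloor q\rfloor+1)|T_1|$. The integer $\sum_{T_1}w$ is free. We spread each of the three class totals.

The functions $\mathbf 1$,
$$v_1=\frac{\mathbf 1_S-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad v_2=\frac{\mathbf 1_{T_1}-\theta\mathbf 1_T}{\sqrt{(1-\alpha)\varphi}}$$
form an orthonormal basis of the flat functions. With $b=\sqrt{\varphi/\alpha}$, we have
$$Dv_1=-kv_1+bv_2,\qquad Dv_2=bv_1+av_2+\xi$$
for some real $a$ and balanced $\xi$. Spreading gives $\|\xi\|^2\le1/(4(1-\alpha)\varphi)\le1/\varphi$. Increasing the free integer by one increases $a$ by $1/(|T|\varphi)$.

Put $\zeta=4/(\lambda\varphi)$. We want
$$-\lambda+\zeta+\frac{b^2}{\lambda-k}\ \le\ a\ \le\ \lambda-\zeta-\frac{b^2}{\lambda+k}.\tag{6}$$
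By (5), this interval has length at least
$$2\lambda\Big(1-\frac{\varphi}{\varphi+2/d}\Big)-2\zeta=\frac{8-o(1)}{\lambda\varphi},$$
which exceeds the step size. Choose the largest attainable $a$ in it. Then $0<a<\lambda$.

**Realization.** Set $Z=S$ if $p=d$, and $Z=\emptyset$ otherwise. The kernel of $\bar D$ is
$$d-k\,v_1\otimes v_1+b\,(v_1\otimes v_2+v_2\otimes v_1)+a\,v_2\otimes v_2.$$
Outside $Z\times Z$ we have $|v_1\otimes v_1|=O(1)$. Everywhere, $|b\,v_1\otimes v_2|\le1/(\alpha(1-\alpha))=O(\sqrt d)$ and $v_2\otimes v_2\ge-1/(1-\alpha)$. So the kernel is at least $d-O(\sqrt d)$ outside $Z\times Z$. All three densities are $\Omega(d^{-1/2})$, and the entries of $D$ are within one of their class averages. Hence Lemma B.1 applies.

**The spectrum.** Write $z\perp\mathbf 1$ as $z_1v_1+z_2v_2+z'$, with $z'$ balanced. Then
$$\langle z,Az\rangle=-kz_1^2+2bz_1z_2+az_2^2+2z_2\langle\xi,z'\rangle+\langle z',Az'\rangle.$$
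We have $|2z_2\langle\xi,z'\rangle|\le\zeta z_2^2+\frac\lambda4\|z'\|^2$. Therefore
$$\lambda\|z\|^2\pm\langle z,Az\rangle\ge(\lambda\mp k)z_1^2\pm2bz_1z_2+(\lambda\pm a-\zeta)z_2^2.$$
Both quadratic forms are nonnegative by (6). ∎

It remains to choose $|S|$ and $|T|$ when $\lambda\notin\mathbb Z$. The functions $\psi$ and $\chi$ agree with $t^2$ at the integers and have slope $\Theta(\sqrt d)$ on $[r,r+1]$. The integer $\lambda^2$ is not a square. Hence $\kappa$ and $k^*$ are at distance $\Omega(d^{-1/2})$ from $\mathbb Z$. Below, $C$ is a large absolute constant.

**Independent sets.** Take
$$p=d,\qquad |T|=\lfloor d^2-2d^{15/8}\rfloor,\qquad |S|=\lfloor(k^*-C/d)|T|/d\rfloor.$$
Then $k=q\in[k^*-(C+2)/d,\ k^*-C/d]$, so $\lambda^2-\chi(k)=\Omega(C/\sqrt d)$. This gives (5) for large $C$. By Lemma C.1, some Ramanujan graph has an independent set of density $k/(d+k)=\alpha_d-O(d^{-2})$.

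**Cuts.** Choose an integer $p$ with $|2p-d-\lambda|=\delta$. Put
$$t=\kappa-Cd^{-3/2}+d-2p,\qquad n_0=d^2/2-d^{15/8}.$$
Then $|t|=\delta+O(d^{-1/2})$ and $|t|=\Omega(d^{-1/2})$. Let $m$ be an integer nearest to $tn_0/p$, so that $|m|=\Omega(\sqrt d)$. Let $|T|$ be an integer nearest to $pm/t$, and let $|S|=|T|+m$.

Now $|V|=2n_0+O(d^{3/2})$ satisfies (4), and $q-p=pm/|T|=t+O(d^{-2})$. Thus $k=\kappa-Cd^{-3/2}+O(d^{-2})$ and $1/\alpha=2+O(1/d)$. The left side of (5) is $\psi(k)+O(1/d)$, while $\lambda^2-\psi(k)=\Omega(C/d)$. So (5) holds for large $C$. Lemma C.1 and (1) give a Ramanujan graph with a cut satisfying $F=\kappa-\delta^2/d+O(d^{-3/2})$. ∎

### C.3 Proof of Theorem 3.1(2)

If $d+\lambda$ is an even integer, then $\beta=\lambda$. In that case use two vertices joined by $(d\pm\lambda)/2$ edges, with loops making up the degree. From now on, $|\lambda-s|<1$ and $d$ is large.

**The classes.** We first build one side $W$ of the bisection. It carries functions $g:W\to\{\pm1\}$ and $y:W\to\mathbb Z$.

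- For even $d$, we set $y=0$.
- For odd nonexceptional $d$, we have $y\in\{\pm1\}$.
- For exceptional $d$, we have $y\in\{\pm1\}$ where $g=1$, and $y\in\{1,3\}$ where $g=-1$.

The classes of $W$ are the two or four level sets of $(g,y)$. Their densities are determined by
$$\mathbb Eg=\beta-s,\qquad\mathbb Ey=\eta,\qquad\mathbb E[gy]=(1-s)\eta.\tag{7}$$
Explicitly, writing $P_\pm=\Pr[g=\pm1]$,
$$P_-=\frac{(s+1)^2-\lambda^2+\eta}{4s},\qquad P_+=\frac{\lambda^2-(s-1)^2-\eta}{4s},$$
$$\mathbb E[y\mathbf 1_{g=-1}]=\frac{s\eta}2,\qquad \mathbb E[y\mathbf 1_{g=1}]=\frac{(2-s)\eta}2.$$

We check that every density is $\Omega(d^{-1/2})$, and that
$$\mathbb Ey^2=(\lambda^2-1)\eta.\tag{8}$$

- For even $d$, we have $P_\pm\ge1/s$, and (8) is trivial.
- For odd nonexceptional $d$, we have $\lambda^2\equiv0$ and $(s\pm1)^2\equiv1\pmod8$, with $(s+1)^2-\lambda^2\ne1$. So $P_\pm\ge(7-\eta)/(4s)$, whereas $s\eta/2=(1+o(1))/(2s)$. Both conditional means of $y$ therefore lie in $[-1/3,1/3]$. Both sides of (8) equal $1$.
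- For exceptional $d$, we have $P_-=(1+\eta)/(4s)=s^2/(4(s^3-s+1))$. The conditional mean of $y$ is $2-2/s$ on $\{g=-1\}$ and $o(1)$ on $\{g=1\}$. Since $y^2=4y-3$ on $\{g=-1\}$, we get $\mathbb Ey^2=1-(1+\eta)/s+2s\eta=(s^2+2s-1)\eta$, which is (8).

In each case the densities have a common denominator of size $O(d^{3/2})$. We can therefore choose $|W|$ so that they are attained exactly and $V=W\times\{\pm1\}$ satisfies (4).

**The signed table.** On $\mathcal K=\operatorname{span}\{\mathbf 1,g,y\}$, define
$$M\mathbf 1=s+g,\qquad Mg=\lambda^2-s^2-sg-y,\qquad My=y.$$
Equations (7) and (8) give the three identities saying that $M$ is symmetric on $\mathcal K$. Its eigenvalues there are $\pm\lambda$, together with $1$ when $d$ is odd.

Let $\iota=(1-g)/2$. The functions $M\mathbf 1$ and
$$M\iota=\tfrac12\big(s(s+1)-\lambda^2+(s+1)g+y\big)$$
are integer valued. For even $d$ this already defines a table.

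For odd $d$, let $\iota'$ indicate that $y$ takes the larger of its two permitted values. Thus $\iota'=(y+1)/2$, or $(y+1)/2-\iota$ in the exceptional case. The function $M\iota'$ is integer valued because $y+s+g$ is even. The functions $\mathbf 1,\iota,\iota',\iota\iota'$ form a $\mathbb Z$-basis of the integer flat functions, so it remains to choose $w=M(\iota\iota')$.

Symmetry prescribes the integers $\sum wf$ for $f\in\{\mathbf 1,\iota,\iota'\}$, and leaves $\sum w\iota\iota'$ free. These four integers determine the four class totals of $w$, which we spread. Let $f_0$ be the component of $\iota\iota'$ orthogonal to $\mathcal K$. It is an eigenvector of $\bar M$. Its four values have alternating sum $1$, so $\|f_0\|^2=\Omega(d^{-1/2})$. The free integer moves its eigenvalue in steps of $1/(|W|\|f_0\|^2)=o(1)$. We place this eigenvalue in $[-1,1]$.

**An approximation to $\bar M$.** Let $\tilde g=g-\mathbb Eg$ and $\hat g=\tilde g/\|\tilde g\|$. Let $\Pi_1$ and $\Pi_g$ be the orthogonal projections onto $\mathbf 1$ and $\hat g$. Up to an additive constant, $M\tilde g=-\beta\tilde g-y$. Also $\langle y,\tilde g\rangle=O(d^{-1/2})$ and $\|\tilde g\|^2=\Omega(d^{-1/2})$. Hence
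$$\langle\mathbf 1,M\mathbf 1\rangle=\beta=\lambda+O(1),\qquad\langle\hat g,M\hat g\rangle=-\lambda+O(1).$$
Since $\operatorname{tr}\bar M^2\le2\lambda^2+2$, expanding the square gives $\operatorname{tr}\big(\bar M-\lambda(\Pi_1-\Pi_g)\big)^2=O(\lambda)$. Therefore
$$\|\bar M-\lambda(\Pi_1-\Pi_g)\|=O(d^{1/4}).\tag{9}$$

**The unsigned tables.** Put $U=d\,\Pi_1+(\lambda-d^{1/3})\Pi_g$. By (9) and the density bounds, the kernel of $U\pm\bar M$ is
$$d+(\lambda-d^{1/3}\mp\lambda)\,\hat g\otimes\hat g+O(d^{3/4}).$$
As $-1\le\hat g\otimes\hat g\le O(\sqrt d)$, both kernels are at least $d-O(d^{5/6})$.

The symmetric operator $(U-\bar M)/2$ has integer row sums $(d-s-g)/2$. We round it to a table $D_0$ with the same row sums. To do so, round the total between each pair of distinct classes to an integer and spread it over each of the two classes. Each vertex's entry for its own class takes the remainder. Entries move by $O(1)$, and their class averages move by $O(d^{-3/2})$. Put $D_1=D_0+M$. Then $(D_0+D_1)\mathbf 1=d$ and $\|\bar D_0+\bar D_1-U\|=o(1)$.

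Partition $V=W\times\{\pm1\}$ by class and sign, and let $x$ be the sign. Use $D_0$ within each side and $D_1$ between the sides, or vice versa. The kernel bounds show that Lemma B.1 applies with $Z=\emptyset$. For every flat $f$ on $W$, the resulting graph satisfies
$$Af=(D_0+D_1)f,\qquad A(xf)=\mp x\,Mf.$$
In particular $\langle x,Ax\rangle=\mp\beta$.

**The spectrum.** The space $\mathbb R\mathbf 1\oplus x\mathcal K$ is invariant under $A$. Its nontrivial eigenvalues lie in $\{\pm\lambda,\pm1\}$. Write a vector orthogonal to this space as $z_0+z'$, with $z_0$ flat and $z'$ balanced. Then
$$|\langle z_0,Az_0\rangle|\le(\lambda-d^{1/3}+1)\|z_0\|^2,\qquad|\langle z',Az'\rangle|\le\tfrac34\lambda\|z'\|^2.$$
On each class, $Az_0$ varies by $O(\max|z_0|)=O(d^{1/4}\|z_0\|)$. Hence $|\langle z',Az_0\rangle|=O(d^{1/4})\|z_0\|\|z'\|$. The margin $d^{1/3}$ absorbs this cross term, so the graph is Ramanujan. ∎

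## D Proof of Theorem 4.1

We use only that $A+\lambda I\succeq0$. All bounds below depend continuously on $\lambda$, so they apply to $\sigma$ as well as to $\gamma$.

**Cuts.** Let $n=|V|$ and $\mu=d-\lambda$. For a cut $x$ and any real function $z$, testing against $xz$ gives
$$\mu\sum_uz_u^2\le\frac12\sum_{u,v}A_{uv}(x_uz_u+x_vz_v)^2.\tag{10}$$
Define $\rho$ by $\rho n=\sum_{u,v:\,x_u=x_v}A_{uv}$, so that the cut fraction is $1-\rho/d$. Let $U$ be the set of vertices incident to an uncut edge or a loop. Then $|U|\le\rho n$, and at most $(d-1)|U|$ edges leave $U$.

For $d=4$, take $z=a:=3/(1+\lambda)$ on $U$ and $z=1$ elsewhere. Inequality (10) gives
$$\mu\le\rho\big(2a^2+3(1-a)^2+\mu(1-a^2)\big)=\rho\cdot\frac{86-40\sqrt3}{11}.$$
Thus $\rho\ge(26-3\sqrt3)/59$.

For $d=3$, let $U'$ be the set of vertices outside $U$ with a neighbor in $U$. Then $|U'|\le2|U|$, and at most $4|U|$ edges leave $U\cup U'$. Take $z=a:=(6-2\sqrt2)/7$ on $U$, $z=b:=(5\sqrt2-1)/7$ on $U'$, and $z=1$ elsewhere. Then
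$$\mu\le\rho\big(2a^2+2(b-a)^2+4(1-b)^2+\mu(3-a^2-2b^2)\big)=\rho\cdot\frac{95-62\sqrt2}7.$$
Thus $\rho\ge(37-4\sqrt2)/191$. These are the two stated cut bounds.

**Independent sets.** An independent set $S$ of density $\alpha$ defines a cut with fraction $2\alpha$. This gives the bound for $d=3$.

For $d=4$, let $g_v$ be the number of neighbors in $S$ of a vertex $v\notin S$. Test $A+\lambda I$ against the vector $z$ equal to $1$ on $S$ and to $-g_v/(\lambda+4-g_v)$ elsewhere. On edges outside $S$, use $2z_uz_v\le z_u^2+z_v^2$. This yields
$$\lambda|S|\ge\sum_{v\notin S}f(g_v),\qquad f(t)=\frac{t^2}{\lambda+4-t}.$$
By convexity, $f(t)\ge f(4)-(4-t)(f(4)-f(3))$ for integers $0\le t\le4$. Since $\sum_{v\notin S}g_v=4|S|$, we obtain
$$\alpha\le\frac{3f(4)-4f(3)}{7f(4)-8f(3)-\lambda}=\frac{24\lambda+108}{59\lambda+216}<0.4547.\qquad∎$$
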